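# When Frequency Division Attains the Gaussian Han-Kobayashi Region under Mixed Interference: The Threshold $a^2b^2=2/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian interference channel with mixed interference has cross gains $0<a<1<b$. The noiseberg scheme reserves one band for user 1 and applies Gaussian rate splitting in a second, shared band. For $ab\ge1$ it is known to attain the Han-Kobayashi (HK) region with Gaussian input and time sharing. It is shown that the scheme attains this region at all powers if and only if $a^2b^2\ge2/3$. For every gain pair below the threshold, there are powers at which separate Gaussian HK coding over any number of bands misses a point of the region that achieves the sum capacity. A further example requires three bands even when coding across bands is allowed.

## I. Introduction

The Han-Kobayashi (HK) scheme [1] is the standard inner bound for the two-user Gaussian interference channel (GIC)
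$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2. \tag{1}$$
Here the noises are standard Gaussian and the inputs have power limits $P_1,P_2>0$. Even with Gaussian input the region is hard to evaluate, because the powers may vary with a time sharing variable and a codeword may extend over all of its values. Sato's non-naïve frequency division multiplexing (FDM) [2], [3] is simpler, since each band has its own powers and its own code.

Motahari and Khandani [4] reduced the Gaussian HK region to three-band FDM for classes of channels that include the one-sided GIC (ZGIC, $b=0$). Costa [5] proposed the two-band *noiseberg* scheme for the ZGIC. Zhao, Zhu and Chen [6] identified its region with the Gaussian HK region, both for the ZGIC and for GICs with mixed interference (MGICs) satisfying $ab\ge1$. Costa, Gohari, Nair and Ng [7] later gave a detailed proof for the ZGIC. Vaezi and Poor also simplified the region for the ZGIC and a class of MGICs [8], and in [9] they singled out the power-dependent condition
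$$b^2\ge\frac{1+P_1}{1+a^2P_1}.$$

The two-band results for MGICs known to us work by reduction to the ZGIC. That method stops at the displayed condition, since otherwise the MGIC has a smaller sum capacity than the ZGIC [4]. Whenever $ab<1$, the condition fails for large $P_1$.

This paper determines how far the two-band description itself extends. For $0<a<1\le b$, it holds at all powers when $a^2b^2\ge2/3$, including powers at which the strong link does reduce the region. For $0<a<1<b$ and $a^2b^2<2/3$, it fails at suitable powers, and so does FDM with any number of bands. In particular, the three-band reduction of [4] does not extend to all MGICs. These results concern Gaussian input. We do not claim that the region is the capacity region; for weak two-sided interference it need not be [10].

Section II defines the regions. Section III proves the two-band description for $a^2b^2\ge2/3$. Section IV gives the counterexamples, and Section V concludes. The main lemma is proved in the Appendix.

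## II. Rate Regions for the MGIC

Let $0<a<1\le b$. Logarithms are natural, and all rates are doubled to remove the factor $1/2$. Put
$$N=\frac1{a^2},\qquad d=N-1,\qquad \mu=\frac1{a^2b^2}-1 .$$
Thus $a^2b^2\ge2/3$ means $\mu\le1/2$.

Suppose that in some band user 1 has power density $P$, of which $p$ is private, and user 2 has power density $q$. The *state* of the band is
$$(k,K,u)=(N+p,\;N+P,\;b^2q),\qquad N\le k\le K,\quad u\ge0 .$$
A state is *shared* if $u>0$. It is *unsplit* if $k=K$, and *split* otherwise. An unsplit state with $u=0$ is *reserved*. Define
$$r=\frac{k}{k-d},\quad S_1=k-d+u,\quad S_2=k+(1+\mu)u,\quad T_i=S_i+K-k,$$
$$I_1=\log(K-d),\quad I_2=\log\frac{S_2}k,\quad I_3=\log\frac{T_2}r,\quad I_4=\log T_1,\quad I_5=\log\frac{S_1T_2}k .$$

An *allocation* is a probability distribution on states with $\mathbb EK\le N+P_1$ and $\mathbb Eu\le b^2P_2$. The HK region with Gaussian input, $\mathcal R_{HK}$, consists of the nonnegative pairs that satisfy, for some allocation,
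$$R_1\le \mathbb EI_1,\quad R_2\le \mathbb EI_2,\quad R_1+R_2\le\min\{\mathbb EI_3,\mathbb EI_4\},\quad R_1+2R_2\le \mathbb EI_5. \tag{2}$$

To see this, start from the seven-inequality form of the HK region [11], written out for Gaussian input in [9, Proposition 1]. If user 2 has no private power, five of the seven inequalities are (2). Giving user 2 private power $q'$ leaves $I_2$ unchanged, does not increase $I_1$ or $I_3$, and adds
$$\log\frac{1+q'/(1+a^2p)}{1+b^2q'}\le0$$
to $I_4$ and $I_5$. Hence (2) is necessary. With $q'=0$ and $J=\mathbb E\log(T_2/K)$, the other two inequalities are
$$R_1+R_2\le\mathbb EI_5-J,\qquad 2R_1+R_2\le\mathbb EI_3+\mathbb EI_4-J.$$
They follow from (2) if $R_2\ge J$. If $R_2<J$, replace $k$ by $K$ in every band. All seven inequalities then follow from $R_1\le\mathbb EI_1$, $R_2\le J$ and $R_1+R_2\le\mathbb EI_4$.

We compare $\mathcal R_{HK}$ with two subregions.

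- The **FDM region** $\mathcal R_{FDM}$ consists of the means $\mathbb E(\rho_1,\rho_2)$, where each band of an allocation has nonnegative rates $(\rho_1,\rho_2)$ satisfying (2) for that band alone. The number of bands is unrestricted.
- The **noiseberg region** $\mathcal R_{NB}$ is given by (2) for allocations with one reserved band of width $\lambda\in[0,1]$ and one arbitrary band of width $1-\lambda$. No convex hull is taken. At full power it has three parameters: $\lambda$, and the values of $p$ and $P$ in the second band.

The two noiseberg bands can be coded separately. Indeed, the reserved band adds the same amount $c$ to every bound in (2) that involves $R_1$. If $R_1\ge c$, the second band carries $(R_1-c,R_2)$. Otherwise the reserved band carries $R_1$, and user 1 can be silent in the second band. Therefore
$$\mathcal R_{NB}\subseteq\mathcal R_{FDM}\subseteq\mathcal R_{HK}.$$

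The power limits make the set of allocations weakly compact, and the $I_j$ grow only logarithmically. It follows that all three regions are compact. By Carathéodory's theorem, finitely many bands suffice for any given rate pair.

We record some identities for later use:
$$I_2+I_3-I_5=\log\frac{S_2}{rS_1},\qquad S_2-rS_1=(1+\mu-r)u, \tag{3}$$
$$I_3-I_4=\log\frac{T_2}{rT_1},\qquad T_2-rT_1=(1+\mu-r)u-(r-1)(K-k), \tag{4}$$
$$I_3=I_1+I_2\quad\text{and}\quad I_5=I_2+I_4\qquad\text{in an unsplit state.} \tag{5}$$
For $0<\alpha<1$ we have $\alpha I_3+(1-\alpha)I_5=\omega(k,u)+\log T_2$, where
$$\omega(k,u)=\alpha\log\Big(1-\frac dk\Big)+(1-\alpha)\log\Big(1+\frac{u-d}k\Big).$$
This function is strictly concave in $1/k$. For $k>d$ and $u>0$,
$$\frac{\partial\omega}{\partial k}=\frac{ur}{kS_1}\Big[\alpha-\Big(1-\frac dk\Big)\Big(1-\frac du\Big)\Big]. \tag{6}$$

## III. The HK Region for MGICs with $a^2b^2\ge2/3$

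As in the analysis of the ZGIC in [7], [12], we attach prices to the two powers and study the states that maximize a Lagrangian:
$$\Phi=w_2I_2+w_3I_3+w_4I_4+w_5I_5-\theta_1K-\theta_2u . \tag{7}$$
For the MGIC we do not show that the shared maximizer is unique. Instead, the following lemma shows that if there are several, they all violate a relation that an optimal allocation must satisfy on average.

**Lemma 1.** *Let $0<\mu\le1/2$. Let the coefficients in (7) be nonnegative, with*
$$w_2+w_3+w_5=1,\qquad w_2w_4=0,\qquad w_2<1,\qquad w_3<1 .$$
*Suppose that $\Phi$ has at least two shared global maximizers. Then $w_3>0$, and every shared global maximizer satisfies*
$$I_2+I_3>I_5\quad\text{if }w_2>0,\qquad\qquad I_3>I_4\quad\text{if }w_2=0 .$$

The proof is in the Appendix.

**Theorem 1.** *For $0<a<1\le b$ with $a^2b^2\ge2/3$, and for all $P_1,P_2>0$, $\mathcal R_{NB}=\mathcal R_{HK}$.*

*Proof.* Assume first that $0<\mu\le1/2$.

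*Step 1: relaxing the constraints.* Fix $\nu>1$. Maximize $R_1+\nu R_2$ over allocations and real pairs satisfying (2), but omit the constraint $R_1\le\mathbb EI_1$. At a solution the $I_2$ or the $I_5$ constraint is tight, since otherwise rate could be moved from user 1 to user 2. Accordingly,
$$R_1\le\mathbb E(I_3-I_2)\qquad\text{or}\qquad R_1\le\mathbb E(I_3+I_4-I_5).$$
The right sides equal $\mathbb E\log[(k-d)T_i/S_i]$ for $i=2$ and $i=1$, respectively. Both are at most $\mathbb EI_1$, because $S_i\ge k-d$. So the omitted constraint holds.

In the same two cases, $R_2=\mathbb EI_2\ge0$ or $R_2\ge\mathbb E(I_5-I_3)\ge0$. Also $R_1\ge0$, because $(0,\log(1+P_2))$ is feasible and $R_2\le\log(1+P_2)$ always holds. Hence every maximizer of $R_1+\nu R_2$ over $\mathcal R_{HK}$ solves the relaxed problem.

*Step 2: at most one shared band.* The relaxed problem is linear in the rates and the allocation, and it is strictly feasible. Lagrange duality gives nonnegative multipliers with
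$$w_3+w_4+w_5=1,\qquad w_2+w_5=\nu-1 .$$
Every optimal allocation is concentrated on the global maximizers of $\Phi$, and each constraint with a positive multiplier is tight.

Since $S_1\le S_2$, we have $I_5\le I_2+I_4$ in every state. Subtracting $\min\{w_2,w_4\}$ from both $w_2$ and $w_4$ and adding it to $w_5$ therefore preserves dual optimality. After this change and a rescaling, the multipliers satisfy the conditions of Lemma 1.

When $u=0$, $\Phi$ depends on $k$ only through $(1-w_2)\log(1-d/k)$. Thus maximizers with $u=0$ are reserved, and they satisfy $I_2+I_3=I_5$ and $I_3=I_4$.

Suppose that an optimal allocation uses more than one shared state. Then $w_3>0$ by Lemma 1. If $w_2>0$, the lemma gives
$$R_1+2R_2=\mathbb E(I_2+I_3)>\mathbb EI_5 .$$
If $w_2=0$, it gives $R_1+R_2=\mathbb EI_3>\mathbb EI_4$. Both contradict (2), so at most one shared state is used. The reserved states can be merged by concavity of $\log(K-d)$. Hence all maximizers for $\nu>1$, and their limits, belong to $\mathcal R_{NB}$.

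*Step 3: the sum-rate face.* Let $O=(N+P_1,N+P_1,b^2P_2)$ and $\Sigma=\min\{I_3(O),I_4(O)\}$. The functions $I_1,I_3,I_4$ are concave and nondecreasing in the state. Hence $R_1\le I_1(O)$ and $R_1+R_2\le\Sigma$ throughout $\mathcal R_{HK}$. By (5), the single state $O$ attains
$$R^*=(I_1(O),\,\Sigma-I_1(O)).$$
The only part of the Pareto boundary still to be covered is the segment from $R^*$ to the other end $R^\dagger$ of the face $R_1+R_2=\Sigma$. The point $R^\dagger$ is a limit of maximizers as $\nu\downarrow1$, so it has a noiseberg allocation.

If $\Sigma=I_3(O)$, this allocation is $O$ alone, because $I_3$ is strictly increasing in each coordinate and strictly concave on unsplit states. Then $O$ attains the whole segment.

Otherwise $\Sigma=I_4(O)$. Jensen's inequality forces $K+u=N+P_1+b^2P_2$ in each band, with both power limits tight. The shared band has $I_3\ge I_4$, and so $r\le1+\mu$ by (4). In this band, first raise $k$ continuously to $K$. Then widen the band to width 1, keeping $K+u$ and $(1-\lambda)u$ fixed. This path of noiseberg allocations ends at $O$, and by (4) it keeps $\mathbb EI_3\ge\mathbb EI_4=\Sigma$.

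Along the path, put
$$R_2=\min\{\mathbb EI_2,\ \mathbb EI_5-\Sigma\},\qquad R_1=\Sigma-R_2 .$$
One of the $I_2$ and $I_5$ constraints is tight, so all of (2) holds as in Step 1. The pair moves continuously, starts with $R_2\ge R_2^\dagger$, and ends in the convex set defined by (2) for $O$, which contains $R^*$. This covers the segment and proves the theorem for $0<\mu\le1/2$.

*Step 4: the known range $ab\ge1$.* Here (3) and (4) make the $I_4$ and $I_5$ constraints redundant, so we may take $b=1/a$. At fixed $(p,P,q)$, each $I_j$ is nonnegative, nondecreasing and concave in $b^2$. Thus, for $R\in\mathcal R_{HK}$ and $b'$ slightly below $1/a$, the pair $(ab')^2R$ lies in the HK region for $b'$. It therefore lies in the noiseberg region for $b'$, and hence in that for $1/a$. Letting $b'\uparrow1/a$ completes the proof. ∎

## IV. MGICs with $a^2b^2<2/3$

### A. Failure of frequency division

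By (4), an unsplit shared band has $I_3>I_4$ when $r<1+\mu$, and $I_3<I_4$ when $r>1+\mu$. A code that spans one band of each kind can balance the two sum-rate bounds against each other. Below the threshold this can give a strict gain.

**Theorem 2.** *For $0<a<1<b$ with $a^2b^2<2/3$, there exist $P_1,P_2>0$ and a pair in $\mathcal R_{HK}\setminus\mathcal R_{FDM}$ with*
$$R_1+R_2=\log(1+P_1+b^2P_2).$$

For $b\ge1$ the right side bounds the sum rate of every code [4], so this pair achieves the sum capacity.

*Proof.* Since $\mu>1/2$, we can choose $m$ just below $\min\{1,\mu\}$ such that
$$m^2>\mu(1-m). \tag{8}$$
Put
$$v=\frac{\mu-m}{m(1+\mu)},\quad k_0=\frac{(1+\mu)d}\mu,\quad u_0=vk_0,\quad L=k_0+u_0,\quad \alpha=\frac{1-m^2}{(1+\mu)^2}.$$
Then $r=1+\mu$ at $k=k_0$, and $k_0>N$ because $b>1$. By (8),
$$\mu\,\frac{1-v}v=\frac{\mu}{\mu-m}\big(2m-\mu(1-m)\big)>2m-m^2>m^2 . \tag{9}$$
In particular $v<1$, so $u_0<L/2$.

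Let $\phi(u)$ be the value of $\alpha I_3+(1-\alpha)I_5-I_4$ at the unsplit state $k=K=L-u$. Differentiation gives $k^2\phi''=1-F(k)$, where
$$F(k)=\frac{\alpha}{(1-d/k)^2}+\frac{\mu^2}{\big((1+\mu)L/k-\mu\big)^2}.$$
Our choices give
$$F(k_0)=1,\qquad k_0F'(k_0)=2(1+m)\big[m^2-\mu(1-m)\big]>0 .$$
Since $F$ is convex in $1/k$, it exceeds 1 on $(k_0,L]$. So $\phi$ is concave on $[0,u_0]$ and strictly convex just to the right of $u_0$. Let $\ell$ be its tangent at $u_0$. Then $\phi\le\ell$ on $[0,u_0]$, and $\phi(u_1)>\ell(u_1)$ for some $u_1\in(u_0,L-N)$.

*The jointly coded scheme.* On these unsplit states, (4) shows that $I_3-I_4$ has a simple zero at $u_0$. It is positive just to the left and negative at $u_1$. Use $u_1$ with weight $\delta$ and $u_0-\epsilon$ with weight $1-\delta$, where $\delta$ is chosen to make $\mathbb EI_3=\mathbb EI_4$. Then $\delta/\epsilon$ has a positive limit as $\epsilon\downarrow0$. With $\bar u=\mathbb Eu$,
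$$\mathbb E\phi-\ell(\bar u)=\delta\,[\phi(u_1)-\ell(u_1)]-O(\epsilon^2)>0$$
for small $\epsilon$.

Set $P_1=L-\bar u-N$, $P_2=\bar u/b^2$ and $(R_1,R_2)=(\mathbb EI_1,\mathbb EI_2)$. By (5), all constraints in (2) hold with equality. Therefore $R_1+R_2=\log(L-d)=\log(1+P_1+b^2P_2)$, and
$$(1-\alpha)R_2=\mathbb E\phi>\ell(\bar u). \tag{10}$$

*The bound for FDM.* Consider any FDM scheme with these power limits and this sum rate. Equality must hold throughout
$$\mathbb E(\rho_1+\rho_2)\le\mathbb E\log T_1\le\log\mathbb ET_1\le\log(L-d).$$
Hence $\mathbb Eu=\bar u$, and almost every band has $K+u=L$ and $\rho_1+\rho_2=I_4$. Such a band has $I_3\ge I_4$. By (4), either $u=0$ or $k\ge k_0$, and in both cases $u\le u_0$.

For $d<u\le u_0$ and $k\le L-u$, (9) gives
$$\Big(1-\frac dk\Big)\Big(1-\frac du\Big)\le1-\frac{d(L-d)}{u(L-u)}\le1-\frac{d(L-d)}{u_0k_0}=\frac{1-\mu(1-v)/v}{(1+\mu)^2}<\alpha .$$
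So $\omega$ increases in $k$ by (6). It also increases in $k$ when $u\le d$. Thus rate splitting cannot raise $\alpha I_3+(1-\alpha)I_5$ in these bands. Using $\rho_2\le I_5-I_4$ and $I_3\ge I_4$, we obtain
$$(1-\alpha)\rho_2\le\alpha I_3+(1-\alpha)I_5-I_4\le\phi(u)\le\ell(u).$$
Averaging gives $(1-\alpha)\mathbb E\rho_2\le\ell(\bar u)$. By (10), $\mathbb E\rho_2<R_2$. ∎

Theorems 1 and 2 together give the threshold.

**Corollary 1.** *For $0<a<1<b$, the following are equivalent:*

1. *$a^2b^2\ge2/3$;*
2. *$\mathcal R_{NB}=\mathcal R_{HK}$ for all $P_1,P_2>0$;*
3. *$\mathcal R_{FDM}=\mathcal R_{HK}$ for all $P_1,P_2>0$.*

### B. A channel that needs three bands

The scheme in Theorem 2 still uses only two bands. The next example shows that two arbitrary bands with joint coding do not always suffice.

**Theorem 3.** *There exist gains $0<a<1<b$ and powers $P_1,P_2>0$ such that every allocation maximizing $2R_1+7R_2$ over $\mathcal R_{HK}$ uses exactly three states: user 1 alone, user 2 alone, and both users together.*

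*Proof.* We build a function with three maximizers and then realize it as a Lagrangian. Let $c=\sqrt{7/2}$. For $x,y>0$ with $z=c+x-y>0$, put
$$f=\tfrac25\log x+\log y-\tfrac75y-\log z .$$
For fixed $z$, $f$ is strictly concave and attains its maximum $\varphi(z)$ on the curve
$$\Gamma:\quad \frac2{5x}+\frac1y=\frac75 .$$
On this curve $y>5/7$, and
$$\varphi'=\frac2{5x}-\frac1z,\qquad \varphi''=\frac1{z^2}-\frac1{\frac52x^2+y^2}.$$
At $z=c$ we have $x=y=1$, so
$$-0.14<\varphi'(c)<0,\qquad \varphi''(c)=0,\qquad \varphi'''(c)=(3-2c)/c^4<0 .$$

*The first two maximizers.* Fix $\epsilon_0>0$ with $\varphi'''<0$ on $|z-c|\le\epsilon_0$. For small $\epsilon\ge0$, put $z_B=c+\epsilon$ and
$$\Delta_\epsilon=f-\varphi(z_B)-\varphi'(z_B)(z-z_B).$$
On $\Gamma$, this equals $(z-z_B)^2$ times the divided difference $\varphi[z_B,z_B,z]$. That factor is strictly decreasing on $|z-c|\le\epsilon_0$ and vanishes at some $z_A=c-2\epsilon+o(\epsilon)$. For $\epsilon>0$, it follows that $\Delta_\epsilon\le0$ when $z_A\le z\le c+\epsilon_0$. Equality holds only at the points $A,B\in\Gamma$ with $z=z_A$ and $z=z_B$.

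*The third maximizer.* With $g(t)=t-1-\log t$,
$$\Delta_0=g(z/c)-\tfrac25g(x)-g(y).$$
At $(x,y)=(3,4/5)$ we have $z/y<5.1$ and $\Delta_0>0.398-0.361-0.024>0$. On the other hand, $\Delta_0<0$ whenever $z>c$ and $z/y\le c$, since then $x>y\ge z/c>1$. Define
$$\mu=\min\{z/y:\ z\ge c+\epsilon_0,\ \Delta_\epsilon\ge0\}.$$
On the set $c+\epsilon_0\le z\le6y$, $\Delta_\epsilon$ tends to $-\infty$ as $x\to0$ or $y\to\infty$, uniformly for small $\epsilon$. By compactness, the minimum is attained, is below $5.1$, and exceeds $c$ by a fixed margin as $\epsilon\downarrow0$. Thus $A$ and $B$ satisfy $z<\mu y$.

On the ray $z=\mu y$, $z\ge c+\epsilon_0$, the function $\Delta_\epsilon$ is nonpositive by continuity, and it is strictly concave. It therefore has exactly one zero $C$ there. Fixing a small $\epsilon>0$, we conclude that $\Delta_\epsilon\le0$ on $\{z_A\le z\le\mu y\}$, with equality exactly at $A,B,C$.

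*The channel.* Choose the gains so that
$$a^2b^2=\frac1{1+\mu},\qquad 1-a^2=\frac{\mu c}{(1+\mu)z_A}.$$
Since $z_A$ is slightly below $c$, we have $0<a<1<b$. Put $\kappa=d/c$ and use the coordinates
$$x=\frac{S_1}\kappa,\qquad y=\frac{S_2}{(1+\mu)\kappa},\qquad z=\frac{\mu k}{(1+\mu)\kappa},\qquad t=\frac{K-k}{(1+\mu)\kappa}.$$
Then $z=c+x-y$, and the states are exactly the points with $z_A\le z\le\mu y$ and $t\ge0$.

Let $\eta=\frac75+\mu\varphi'(z_B)$, so that $\eta>0.6$. Take $\theta_1=\eta/((1+\mu)\kappa)$ and $\theta_2=7/(5\kappa)$. Then
$$\Phi=\tfrac35I_2+\tfrac25I_5-\theta_1K-\theta_2u=\Delta_\epsilon+\tfrac25\log(1+t/y)-\eta t+\text{const}.$$
For fixed $z$, this is concave in $(y,t)$. The best feasible $y$ at $t=0$ is at least its value on $\Gamma$, so at that point $\partial_t\Phi<0.56-\eta<0$. The global maximizers of $\Phi$ are therefore the unsplit states $A,B,C$. User 1 is silent at $A$, user 2 is silent at $C$, and both transmit at $B$.

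These three points are not collinear. The preceding observation on $y$ places $C$ in the strictly convex set $\{\frac2{5x}+\frac1y\le\frac75\}$. The line through $A$ and $B$ meets this set only in the segment $AB$, whereas $z_C>z_B$.

*The powers.* At $B$ we have $z>c$, that is, $r<1+\mu$, and so $I_3>I_4$. At $C$ we have $I_3=I_4>0=I_2$. We can thus give $A,B,C$ positive weights such that $\mathbb EI_3\ge\mathbb EI_4\ge\mathbb EI_2$. Let $P_1,P_2$ be the resulting average powers. By (5), the pair $R_2=\mathbb EI_2$, $R_1=\mathbb EI_4-R_2$ satisfies (2), and it attains equality in the general bound
$$\tfrac15(2R_1+7R_2)\le\mathbb E\big[\tfrac35I_2+\tfrac25I_5\big]\le\max\Phi+\theta_1(N+P_1)+\theta_2b^2P_2 .$$
Any optimal allocation must therefore be supported on $\{A,B,C\}$ and use both powers fully. Since the points are not collinear, it has the same three positive weights. ∎

## V. Conclusion

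For MGICs with $0<a<1<b$, the condition $ab\ge1$ of [6] for a two-band noiseberg description of the Gaussian HK region at all powers can be weakened to $ab\ge\sqrt{2/3}$, and no further. Below this value, coding across bands is necessary at some powers, and for some channels so is a third band. The counterexamples are perturbative, and no claim is made that the rate loss is large. The case $b=1$ with $a^2<2/3$ is not settled here, nor is the question whether three jointly coded bands always suffice.

## Appendix: Proof of Lemma 1

Write $\alpha=w_3$. Then
$$\Phi=\alpha\log(k-d)-\log k+w_5\log S_1+w_2\log S_2+w_4\log T_1+(1-w_2)\log T_2-\theta_1K-\theta_2u .$$
Since $\Phi$ has a maximum, $\theta_1>0$. For fixed $k$, $\Phi$ is strictly concave in $(K,u)$, so distinct maximizers have distinct values of $k$. Take any two shared maximizers $A,B$ with $k_A<k_B$. It suffices to prove the assertion for both of them. Subscripts indicate the state at which a quantity is evaluated. Put
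$$\xi(k)=\frac1k-\frac\alpha{k-d},\qquad h=\frac{w_2}{S_2}+\frac{1-w_2}{T_2},\qquad \Lambda=\theta_2-\theta_1 .$$

At both states, stationarity in $u$ gives
$$\frac{w_5}{S_1}+\frac{w_4}{T_1}+(1+\mu)h=\theta_2 . \tag{11}$$
Next consider the move
$$(k,K,u)\mapsto(k+t,\,K+t,\,u-t). \tag{12}$$
It fixes $S_1,T_1$ and lowers $S_2,T_2$ by $\mu t$. Small positive $t$ is feasible at $A$, and small $t$ of either sign is feasible at $B$. The first derivative gives
$$\xi(k_A)+\mu h_A\ge\Lambda=\xi(k_B)+\mu h_B . \tag{13}$$
The second derivative at $B$, together with $T_2\ge S_2$, gives
$$\alpha r_B^2\ge1-m^2,\qquad\text{where } m=\mu k_B/S_{2B}<\mu . \tag{14}$$
In particular $w_3>0$. We will also use
$$\xi(k_A)-\xi(k_B)=\frac{k_B-k_A}{k_Ak_B}\,(1-\alpha r_Ar_B). \tag{15}$$

### A. Either $w_2>0$, or both states are unsplit

By (3), (4) and $r_B<r_A$, it suffices to show that $r_A<1+\mu$. Put $\gamma=w_4+w_5$ and $V=(1+\mu)S_1$. By (11), $\gamma/V+h$ has the same value at $A$ and $B$. Also
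$$V-S_2=\mu k-(1+\mu)d . \tag{16}$$

If $\gamma=0$, then $h_A=h_B$, and (13) and (15) give $\alpha r_Ar_B\le1$. Varying $k$ at $B$ with $S_2,T_2$ fixed gives $\alpha r_B^2\ge1$. This contradicts $r_A>r_B$, so $\gamma>0$.

If $w_2>0$, then $w_4=0$, and optimality in $K$ gives $T_2=\max\{S_2,(1-w_2)/\theta_1\}$. If both states are unsplit, then $h=1/S_2$. In either situation $h$ is the same strictly decreasing function of $S_2$ at both states. With (16), this forces $S_{2A}>S_{2B}$ and $V_A<V_B$. Set $\beta=1$ if $B$ is unsplit and $\beta=w_2$ otherwise. Then
$$\delta:=h_B-h_A=\gamma\Big(\frac1{V_A}-\frac1{V_B}\Big)\ge\beta\Big(\frac1{S_{2B}}-\frac1{S_{2A}}\Big). \tag{17}$$

Near $B$, use $(V,S_2)$ as coordinates. Keep $K=k$ if $B$ is unsplit, and keep $T_2$ fixed otherwise. Up to an affine function, $\Phi$ becomes
$$\alpha\log(k-d)-\log k+\gamma\log V+\beta\log S_2 .$$
Its second derivative in the direction $(V_B^2/\gamma,\,-S_{2B}^2/\beta)$ is nonpositive. With $D=V_B^2/\gamma+S_{2B}^2/\beta$, this says
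$$\alpha r_B^2\ge1-U,\qquad\text{where } U=\mu^2k_B^2/D\le\mu^2 . \tag{18}$$

Put $\tau=1-k_A/k_B$. By (16), $S_{2A}/S_{2B}<1+\mu\tau$. Hence (16) and (17) give
$$\mu(k_B-k_A)\le\delta\Big(\frac{V_AV_B}\gamma+\frac{S_{2A}S_{2B}}\beta\Big)<\delta D(1+\mu\tau).$$
Combining this with (13) and (15),
$$1-\alpha r_Ar_B>U\,\frac{1-\tau}{1+\mu\tau}\ge U\big(1-(1+\mu)\tau\big).$$
If $r_A\ge1+\mu$, then $r_A/r_B=1+(r_A-1)\tau\ge1+\mu\tau$. By (18),
$$1>(1-U)(1+\mu\tau)+U\big(1-(1+\mu)\tau\big)=1+\tau\big[\mu-U(1+2\mu)\big].$$
The bracket is at least $\mu(1+\mu)(1-2\mu)\ge0$, a contradiction.

### B. If $w_2=0$, then $B$ is unsplit

From now on $w_2=0$, so $w_5=1-\alpha$ and
$$\Phi=\omega(k,u)+\log T_2+w_4\log T_1-\theta_1K-\theta_2u .$$
The mixed derivatives satisfy $\Phi_{ku}\le0$, $\Phi_{Ku}\le0$ and $\Phi_{kK}=0$. We apply the standard lattice argument [13]. The feasible states
$$(k_B,\max\{K_A,K_B\},\min\{u_A,u_B\})\quad\text{and}\quad(k_A,\min\{K_A,K_B\},\max\{u_A,u_B\})$$
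have total value at least $\Phi(A)+\Phi(B)$. Both are therefore maximizers, and the first must equal $B$. Thus
$$u_A\ge u_B . \tag{19}$$

Suppose that $B$ is split. It is then an interior stationary point, and (6) gives $u_B>d/(1-\alpha)$. For $u>d/(1-\alpha)$, let $\bar\Phi(u)$ be the maximum of $\Phi$ over $k$ and $K$, requiring only that the logarithms with nonzero coefficients be defined. By (6),
$$\max_{k>d}\omega(k,u)=\log u-\alpha\log(u-d)+\text{const}.$$
The same maximization over the private power appears in [10].

Let $G(u)=\max_K[\log T_2+w_4\log T_1-\theta_1K]$. If $w_4=0$, then $G$ is affine. Otherwise its maximizer is determined by $1/T_2+w_4/T_1=\theta_1$ and $T_2-T_1=d+\mu u$. The ratio $y=T_1/T_2\in(0,1)$ then decreases in $u$, so
$$-u^2G''=\frac{\mu^2u^2}{T_2^2+T_1^2/w_4}=\Big(\frac{\mu u}{d+\mu u}\Big)^2\frac{(1-y)^2}{1+y^2/w_4}$$
increases in $u$. In both cases,
$$u^2\bar\Phi''=\frac{\alpha u^2}{(u-d)^2}-1+u^2G''$$
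is strictly decreasing.

The maximizer defining $\bar\Phi(u)$ is unique and continuous in $u$. It equals $B$ at $u_B$ and is feasible nearby, so $u_B$ is a local maximum of $\bar\Phi$. Consequently $\bar\Phi''<0$ and $\bar\Phi<\Phi(B)$ on $(u_B,\infty)$. By (19), $u_A=u_B$, and uniqueness gives $A=B$, a contradiction.

### C. The remaining case: $w_2=0$, $A$ split, $B$ unsplit

It suffices to show that $I_3>I_4$ at $A$. Indeed, (4) then gives $r_B<r_A<1+\mu$, and hence $I_3>I_4$ at $B$ as well.

Optimality in $K$ gives
$$\frac1{T_{2A}}+\frac{w_4}{T_{1A}}=\theta_1\ge\frac1{T_{2B}}+\frac{w_4}{T_{1B}}. \tag{20}$$
Since $T_2-T_1=d+\mu u$, (19) and (20) imply $T_{1A}\le T_{1B}$. Therefore $S_{1A}<S_{1B}$, and (11) gives $T_{2A}>T_{2B}$. Put $\zeta=(1-\alpha)/S_{1A}$. By (11), (13) and (20),
$$\Lambda=\zeta+\frac\mu{T_{2A}}=\xi(k_B)+\frac\mu{T_{2B}},\qquad\text{so}\quad\zeta>\xi(k_B). \tag{21}$$

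Since $k$ can be increased at $A$, we have $\zeta\le\xi(k_A)$. By (6), this is equivalent to
$$\alpha\le\Big(1-\frac d{k_A}\Big)\Big(1-\frac d{u_A}\Big),\qquad\text{that is,}\qquad \zeta\ge\frac d{k_Au_A}. \tag{22}$$
In particular $u_A>d$. Both (22) and $\zeta$ are symmetric in $k_A$ and $u_A$, so $\zeta\le\xi(u_A)$ too.

From $\xi(k_A)>\xi(k_B)$ and (15), we get $\alpha r_Ar_B<1$. Hence $W:=\alpha r_B^2<1$, and $\xi$ is decreasing on $[k_B,\infty)$. Since $\xi(u_A)>\xi(k_B)$, it follows that $u_B\le u_A<k_B$. Put
$$x=\frac d{k_B}=1-\frac1{r_B},\qquad v=\frac{u_B}{k_B}\in(0,1),\qquad\text{so that}\quad m=\frac\mu{1+(1+\mu)v}.$$

Now suppose that $I_3\le I_4$ at $A$, that is, $T_{2A}\le r_AT_{1A}$. Then $d/k_A\ge(d+\mu u_A)/T_{2A}$, and (21) and (22) give
$$\Lambda\ge\frac{2\mu+d/u_A}{T_{2A}}>\frac{2\mu+x}{T_{2A}}.$$
By (14), $r_A<1/(\alpha r_B)\le r_B/(1-m^2)$. Therefore
$$T_{2A}\le r_AT_{1B}<k_B\,\frac{1+r_Bv}{1-m^2}.$$
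On the other hand, (14) and (21) give
$$k_B\Lambda=1-\alpha r_B+m\le1+m-(1-m^2)(1-x).$$
The last three displays combine to $(1+v+2\mu)(1-m)<1+r_Bv$, or equivalently
$$(r_B-1)v>m\big[2v+(1-2\mu)(1-v)\big].$$
Since $\mu\le1/2$, we obtain
$$r_B>1+2m . \tag{23}$$

We finish by showing that $B$ cannot then be a global maximizer. The inequality $S_{1A}<S_{1B}$ says that $k_A+u_A<k_B+u_B$. By (22) and the inequalities between the arithmetic, geometric and harmonic means,
$$\sqrt\alpha\le1-\frac{2d}{k_A+u_A}\le1-\frac{2x}{1+v}.$$
With (23), this gives
$$W\le\sqrt W\le1-(r_B-1)\frac{1-v}{1+v}\le1-2m\,\frac{1-v}{1+v}. \tag{24}$$

Apply the move (12) to $B$ with $t=u_B$, which silences user 2. By (13), the resulting change in $\Phi$ is
$$\int_0^v s\Big[\frac1{1+s}-\frac W{1+r_Bs}-\frac{m^2}{1-ms}\Big]\,ds . \tag{25}$$
We have $mv\le\mu/(2+\mu)\le1/5$, so $1+(1+2m)s\le12/5$ on $[0,v]$. By (23) and (24),
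$$\frac1{1+s}-\frac W{1+r_Bs}\ge\frac{1-W+2ms/(1+s)}{1+(1+2m)s}\ge\frac{5m(1-v+s)}{6(1+v)}.$$
Also
$$\frac{m^2}{1-ms}\le\frac{m^2}{1-mv}=\frac{m\mu}{1+v}\le\frac m{2(1+v)}.$$
Hence (25) is at least
$$\frac{mv^2}{2(1+v)}\Big[\frac56\Big(1-\frac v3\Big)-\frac12\Big]>0 .$$
This contradicts the maximality of $B$ and proves the lemma. ∎
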